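# Pacemaker Selection in Adaptive Oscillator Networks with Conserved Overall Coupling: A Frequency Staircase for Sharp Plasticity Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Kuramoto networks whose spike-timing-dependent plasticity conserves the total incoming weight $\hat K$, Picallo and Riecke observed near-synchronized states that run at the natural frequency of the second- or third-fastest oscillator. We ask what determines this rank. We treat their model for any number $N\ge3$ of oscillators with distinct frequencies, in the limit of a small width $\psi$ of the transition between potentiation and depression. We prove that, up to $O(\psi)$, the frequency of every stable locked state with phase spread at most $\pi/2$ is an explicit max–min function of that spread. This extends to all spreads below $\pi$ if $\hat K$ does not exceed the saturation weight $\alpha$ of a single link. The function has plateaus at the natural frequencies. Under explicit inequalities we construct states on the plateaus and prove that they are exponentially stable. For suitable frequencies and parameters each rank from $2$ to $N-1$ occurs. If the fastest frequencies are close together relative to the full range and the depression window is short, the rank at spreads up to $\pi/2$ is $1+\lceil 2\hat K/\alpha\rceil$ outside narrow crossovers.

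## I. Introduction

When oscillators with different natural frequencies lock, the network has to choose a common frequency. In the Kuramoto model with symmetric coupling it chooses the mean [1]. If the coupling adapts to the dynamics [2], the choice depends on the learning rule. Spike-timing-dependent plasticity (STDP) strengthens links from early to late neurons and weakens the reverse links [3]. It tends to produce a feedforward network in which the fastest oscillator has lost its inputs and acts as the pacemaker [4–6].

In some neurons the total incoming synaptic weight is approximately conserved [7]. No oscillator can then lose its inputs. Picallo and Riecke [8] built this constraint into a Kuramoto model with STDP and found near-synchronized states whose frequency is nevertheless that of a single oscillator, but not of the fastest one. For three oscillators with small detuning they derived locking near the middle frequency perturbatively. For twenty oscillators their simulations selected the second-fastest oscillator and, above a crossover in the total weight, the third-fastest. They gave no theory for the rank or for the position of the crossover.

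Rigorous results on locking in adaptive networks have since been obtained for symmetric Hebbian rules [9–11], under which the locked frequency is still the mean. In control theory, couplings have been designed to make agents follow the median of their individual dynamics [12]. We know of no result that determines an intermediate rank selected by a plasticity rule in a network of arbitrary size.

Here we determine it for the model of [8] when potentiation changes sharply into depression. The fastest oscillators form a tight leading cluster. The weight that they can place on each other is limited, because a pair of oscillators shares a fixed amount of potentiation. The surplus goes to the links from the last oscillator of the network, which brake the cluster. The cluster therefore slows down and takes up further oscillators until one of its members has no surplus. That member is the pacemaker.

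The proof rests on the observation that the plasticity rule defines a generalized tournament, to which the score inequalities of Landau and Moon apply [13, 14]. The accumulation of surplus weight on a single link resembles the condensation in Kingman's selection–mutation model [15].

Section II introduces the model. In Section III we derive the frequency of all stable locked states of limited phase spread. In Section IV we construct stable states with a pacemaker of prescribed rank, under explicit conditions on the parameters, and compare with [8]. Section V lists what remains open. The stability proof is in the Appendix.

## II. The Model

We consider $N\ge3$ oscillators with natural frequencies $\omega_1>\omega_2>\dots>\omega_N$. This numbering is opposite to that of [8], so that the index is the rank. With $\phi_{ij}=\theta_i-\theta_j\in(-\pi,\pi]$, the equations of [8] are

$$
\dot\theta_i=\omega_i-\frac1N\sum_{j\ne i}K_{ij}\sin\phi_{ij},\qquad
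\tau\dot K_{ij}=f_{ij}-\frac{K_{ij}}{\hat K}\sum_{l\ne i}f_{il}, \tag{1}
$$

on the invariant set $K_{ij}\ge0$, $\sum_{j\neq i}K_{ij}=\hat K$. Their plasticity function can be written as $f_{ij}=(\alpha-K_{ij})a_{ij}-K_{ij}d_{ij}$, where

$$
a_{ij}=w_{ij}\,e^{-\max(|\phi_{ij}|,\psi)/\tau_p},\qquad
d_{ij}=(1-w_{ij})\,e^{-\max(|\phi_{ij}|,\psi)/\tau_d}, \tag{2}
$$

$$
w_{ij}=\min\Big\{1,\ \max\Big\{0,\ \frac12-\frac{\phi_{ij}}{2\psi}\Big\}\Big\}. \tag{3}
$$

Thus $w_{ij}$ measures the extent to which $j$ fires before $i$. The parameters $\hat K,\alpha,\tau,\tau_p,\tau_d,\psi$ are positive, and we put $\kappa=\hat K/N$. Sums over links always omit $j=i$. The weight equation takes the form

$$
\tau\dot K_{ij}=\alpha a_{ij}-r_{ij}K_{ij},\qquad
r_{ij}=a_{ij}+d_{ij}+\lambda_i,\qquad
\lambda_i=\frac1{\hat K}\sum_l f_{il}. \tag{4}
$$

A *near-synchronized state* is a solution with constant weights and $\theta_i=\omega t-x_i$ whose *spread* $\Delta=\max_i x_i-\min_i x_i$ is less than $\pi$. The lags $x_i$ and the weights satisfy

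$$
\omega_i-\omega=\frac1N\sum_jK_{ij}\sin(x_j-x_i),\qquad r_{ij}K_{ij}=\alpha a_{ij}. \tag{5}
$$

Stability refers to the corresponding fixed point of the equations for the phase differences and the weights. Without qualification it means Lyapunov stability. We let $\psi\to0$ with all other parameters, including $N$, held fixed.

## III. Frequency Selection

For a given spread $\Delta\in(0,\pi)$ define

$$
\gamma=1-e^{-\Delta/\tau_d},\qquad h=\frac{\gamma\hat K}{\alpha},\qquad D=\kappa\sin\Delta. \tag{6}
$$

The number $h$ is the total weight in units of $\alpha/\gamma$, which will turn out to be the weight shared by a pair of braked oscillators. The number $D$ is the frequency that a leading oscillator loses if all of its input comes from the last one. Let $\bar\omega_k=(\omega_1+\dots+\omega_k)/k$ and

$$
W_k=\bar\omega_k-D\Big(1-\frac{k-1}{2h}\Big). \tag{7}
$$

**Theorem 1.** *There are $C,\psi_0>0$, depending only on $N$, the $\omega_i$, $\hat K$, $\alpha$, $\tau_p$ and $\tau_d$, with the following property. Let $0<\psi<\psi_0$, and consider a stable near-synchronized state with frequency $\omega$ and spread $\Delta$. If $\Delta\le\pi/2$ or $\hat K\le\alpha$, then*

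$$
\Big|\,\omega-\max_{1\le k\le N}\min\{\omega_k,W_k\}\Big|\le C\psi. \tag{8}
$$

The firing sequence and the potentiation window $\tau_p$ enter the max–min expression only through $\Delta$. The expression equals the natural frequency $\omega_m$ throughout the *plateau*

$$
\max_{k<m}W_k\le\omega_m\le W_m. \tag{9}
$$

Off the plateaus it equals one of the $W_k$.

For the proof we shift the lags so that $\min_i x_i=0$, and we let $T$ be an oscillator with $x_T=\Delta$. A link into $i$ is called *backward* if $w_{ij}=0$, that is, if $x_j\ge x_i+\psi$. Let $B_i$ be the total weight of the backward links into $i$.

**Lemma.** *In a stable near-synchronized state all $r_{ij}\ge0$. If $B_i>0$, then every backward link into $i$ with positive weight has $x_j=\Delta$, and $\lambda_i=-e^{-(\Delta-x_i)/\tau_d}$.*

*Proof.* If $r_{ij}<0$, then (5) forces $K_{ij}=0$. By (4), $\dot K_{ij}\ge cK_{ij}$ with $c>0$ in a neighborhood of the state. Every solution that starts with $K_{ij}>0$ leaves this neighborhood, contrary to stability.

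A backward link has $a_{ij}=0$. If its weight is positive, (5) gives $r_{ij}=0$, so $\lambda_i=-e^{-(x_j-x_i)/\tau_d}$. The inequality $r_{iT}\ge0$ then forces $x_j=\Delta$. ∎

*Proof of Theorem 1.* By (5), $|\omega_i-\omega|\le\kappa\Delta$, and hence $\Delta\ge(\omega_1-\omega_N)/2\kappa$. Thus $\gamma$ and $h$ are bounded away from zero, and all error terms below are uniform over the states considered.

Define the scores $s_i=\sum_jw_{ij}$. Since $w_{ij}+w_{ji}=1$, every set $S$ of $k$ oscillators obeys

$$
\sum_{i\in S}s_i\ge\binom k2, \tag{10}
$$

with equality if all other oscillators lag every member of $S$ by at least $\psi$.

*Lower bound.* Links with $w_{ij}>0$ have $-\pi<x_j-x_i<\psi$. Together they contribute at most $\kappa\psi$ to the first equation in (5). The Lemma therefore gives

$$
\omega_i-\omega\le\kappa\psi+\frac{B_i}{N}\sin(\Delta-x_i). \tag{11}
$$

Suppose that $B_i>0$, so that $\lambda_i\le\gamma-1$. If $x_j\le x_i-\psi$, then $d_{ij}=0$ and $0<a_{ij}\le1$. Hence $r_{ij}\le\gamma a_{ij}$, and

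$$
K_{ij}\ge\alpha/\gamma=\hat K/h. \tag{12}
$$

If $|x_j-x_i|<\psi$, then $r_{ij}\le\gamma$, so $K_{ij}\ge e^{-\psi/\tau_p}w_{ij}\hat K/h$. Conservation of the total weight yields

$$
B_i\le\hat K(1-s_i/h)+O(\psi).
$$

We also have $\sin(\Delta-x_i)\le\sin\Delta+\psi$. For $\Delta\le\pi/2$ this follows from monotonicity. For $\hat K\le\alpha$ the bound (12) exceeds $\hat K$, so no oscillator leads $i$ by $\psi$ or more, and $x_i<\psi$.

Inserting these estimates in (11), we obtain an $\epsilon=O(\psi)$ such that each oscillator satisfies at least one of

$$
\omega_i-\omega\le\epsilon,\qquad \omega_i-\omega\le D(1-s_i/h)+\epsilon. \tag{13}
$$

Fix $k$. If $\omega<\omega_k-\epsilon$, the second alternative holds for all $i\le k$. Averaging it over these $i$ and using (10) gives $\omega\ge W_k-\epsilon$. Consequently $\omega\ge\min\{\omega_k,W_k\}-\epsilon$ for every $k$.

*Upper bound.* For small $\psi$ we have $\Delta>N\psi$, so the ordered lags contain a gap of size at least $\psi$. Let $S$ consist of the oscillators ahead of the first such gap, and put $k=|S|$. Then $x_i<N\psi$ on $S$, the last oscillator $T$ is not in $S$, and equality holds in (10).

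Let $i\in S$. All links into $i$ with $w_{ij}>0$ come from $S$. Therefore

$$
\omega_i-\omega=\frac{B_i}{N}\sin\Delta+O(\psi). \tag{14}
$$

On these links $a_{ij}+d_{ij}=1+O(\psi)$, while $r_{iT}\ge0$ gives $\lambda_i\ge\gamma-1-O(\psi)$. Thus $K_{ij}\le w_{ij}\hat K/h+O(\psi)$, and

$$
B_i\ge\hat K(1-s_i/h)-O(\psi).
$$

The mean natural frequency in $S$ is at most $\bar\omega_k$, so averaging (14) over $S$ gives $\omega\le W_k+O(\psi)$. The slowest member of $S$ has frequency at most $\omega_k$, so (14) and $B_i\ge0$ also give $\omega\le\omega_k+O(\psi)$. This proves (8). ∎

## IV. States on the Plateaus

Theorem 1 is a necessary condition. We now construct stable states that realize it.

### A. Perturbation Analysis

Fix $2\le m\le N-1$. Oscillators $1,\dots,m$ will form the leading cluster, and the others are called followers. Choose a firing order for the followers and relabel them $m+1,\dots,N$ in that order. Their frequencies need no longer decrease with the label, but all lie below $\omega_m$.

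The limiting lags are defined recursively. Put $x_1=\dots=x_m=0$. For $n>m$, given the lags with $l<n$, set

$$
K^0_{nl}=\frac{\alpha}{1+\Lambda_ne^{-x_l/\tau_p}}\quad(l<n),\qquad
P_n(x)=\frac1N\sum_{l<n}K^0_{nl}\sin(x-x_l). \tag{15}
$$

Here $\Lambda_n>-1$ is fixed by $\sum_{l<n}K^0_{nl}=\hat K$. It exists and is unique, because the sum decreases from $\infty$ to $0$ on $(-1,\infty)$. We require

$$
P_n(x_n)=\omega_m-\omega_n,\qquad P_n'(x_n)>0,\qquad x_{n-1}<x_n<\pi. \tag{16}
$$

Since $P_n$ is a sinusoid, there is at most one such $x_n$. The firing order is *admissible* if $x_n$ exists for all $n$. In that case put $\Delta=x_N$, define $\gamma,h,D$ by (6), and let

$$
e_i=\frac{h(\omega_i-\omega_m)}{D}\quad(i<m),\qquad E=\sum_{i<m}e_i. \tag{17}
$$

**Theorem 2.** *Suppose that the firing order is admissible and that*

$$
m-2+\frac{2(E+e_1)}m<2h<m-1+\frac{2E}m. \tag{18}
$$

*For all sufficiently small $\psi>0$ there is a near-synchronized state with lags $x_i+O(\psi)$ and frequency $\omega=\omega_m+O(\psi)$. If in addition $m=2$ or $e_1\le\frac12$, then for each fixed $\tau>0$ this state is exponentially stable for all sufficiently small $\psi$.*

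The upper inequality in (18) is exactly $W_m>\omega_m$. For $m=2$ the lower one is exactly $W_1<\omega_2$, so for admissible orders the entire interior of the first plateau is covered.

*Proof of existence.* Define

$$
q=\binom m2-mh+E,\qquad s_i=h-e_i\ \ (i<m),\qquad s_m=h+q. \tag{19}
$$

These numbers sum to $\binom m2$. Condition (18) says that $q>0$ and $q+e_1<m/2$. Therefore the numbers

$$
w^0_{ij}=\frac12+\frac{s_i-s_j}{m}\qquad(i,j\le m) \tag{20}
$$

lie strictly between $0$ and $1$, and $\sum_{j\ne i}w^0_{ij}=s_i$. The limiting weights into the cluster will be

$$
K^0_{ij}=\frac{\hat K}{h}w^0_{ij},\quad K^0_{iN}=\frac{\hat K}{h}e_i\quad(i<m,\ j\le m),\qquad
K^0_{mj}=\frac{\hat K}{s_m}w^0_{mj}\quad(j<m). \tag{21}
$$

All links not listed in (15) or (21) are given weight zero and are called absent.

For small $\psi$, write the cluster lags as $\psi y_i$ with $y_m=0$, so that $w_{ij}=(1+y_i-y_j)/2$ in the cluster. Take $y_i$ near $2(s_i-s_m)/m$ and the follower lags near the values (16). In these variables all $a_{ij}$ and $d_{ij}$ extend smoothly to $\psi=0$. We solve the weight equations as follows.

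- For $i<m$, put $\lambda_i=-d_{iN}$ and $K_{ij}=\alpha a_{ij}/r_{ij}$ for $j\le m$. Assign the remaining weight to $K_{iN}$.
- For $i\ge m$, put $K_{ij}=\alpha a_{ij}/r_{ij}$ for $j<i$, and determine $\lambda_i$ from the total weight. That total has a strictly negative derivative with respect to $\lambda_i$.

The resulting weights are smooth functions of the variables and reduce to (15) and (21) at the limiting point. Summing $r_{ij}K_{ij}=\alpha a_{ij}$ over $j$ shows that each $\lambda_i$ agrees with its definition in (4).

There remain $N$ phase equations for the unknowns $\omega,x_{m+1},\dots,x_N,y_1,\dots,y_{m-1}$. At $\psi=0$ they read

$$
\omega=\omega_m,\qquad P_n(x_n)=\omega-\omega_n\ \ (n>m),\qquad
\omega_i-\omega=D\Big(1-\frac{s_i(y)}h\Big)\ \ (i<m),
$$

where $s_i(y)=\frac{m-1}2+\frac12\sum_{j\le m}(y_i-y_j)$. They are solved by (16) and (19).

In this order the Jacobian is block triangular. Up to signs, its diagonal blocks are $1$, the numbers $P_n'(x_n)$, and $(D/2h)(mI-\mathbf 1\mathbf 1^{\mathsf T})$ of size $m-1$. All are invertible. The implicit function theorem gives a solution that depends smoothly on $\psi$. ∎

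Stability is proved in the Appendix. Equation (21) shows why the frequency is pinned. Oscillator $m$ receives input only from oscillators within $\psi$ of its own phase, so the coupling hardly affects it. Each faster oscillator receives from the last one just the weight that cancels its excess frequency.

### B. The Staircase

The two theorems yield a statement in terms of the parameters alone. Let $\omega_{\min}$ be the lowest natural frequency, and define

$$
R=\omega_m-\omega_{\min},\qquad \rho=\frac{\omega_1-\omega_m}{R},\qquad \gamma_*=1-e^{-R/(\kappa\tau_d)}.
$$

**Theorem 3.** *Let $2\le m\le N-1$, and suppose that $\rho<1$ and*

$$
\frac{m-2}{(1-\rho)\gamma_*}<\frac{2\hat K}{\alpha}\le m-1. \tag{22}
$$

*The following statements hold for sufficiently small $\psi$.*

*(a) Every stable near-synchronized state with $\Delta\le\pi/2$ has frequency $\omega_m+O(\psi)$.*

*(b) If $\kappa>\sum_{n>m}(\omega_m-\omega_n)$, such a state exists and is exponentially stable.*

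*(c) If moreover $\hat K<\alpha$ and $\tau_p$ has been fixed small enough, there is such a state for each of the $(N-m)!$ firing orders of the followers.*

*Proof.* (a) Since $2h<m-1$, we have $W_m>\omega_m$. Theorem 1 gives $\omega\ge\omega_m-O(\psi)$. For $\Delta\le\pi/2$, (5) implies $\omega-\omega_{\min}\le D\le\kappa\Delta$. Thus $D\ge R-O(\psi)$ and $\gamma\ge\gamma_*-O(\psi)$. By (22), for small $\psi$,

$$
2h(1-\rho)>m-2. \tag{23}
$$

For $k<m$ it follows that $W_k\le\omega_1-\rho D\le\omega_m+O(\psi)$. The terms with $k\ge m$ in (8) are at most $\omega_m$, which proves (a).

(b) Consider first any admissible order with $\Delta<\pi/2$. Then $D\ge\max_nP_n(x_n)=R$. Hence $\gamma\ge\gamma_*$, inequality (23) holds, and $e_i\le\rho h$. This gives $2(E+e_1)/m\le2\rho h$, which together with (23) and $2h<m-1$ proves (18). Also $e_1\le\rho h<h-(m-2)/2<\frac12$. Theorem 2 therefore applies.

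It remains to show that the order of decreasing frequencies is admissible with $\Delta<\pi/2$. Put $\delta_n=\pi(\omega_m-\omega_n)/2\kappa$, so that $\sum_{n>m}\delta_n<\pi/2$. We show inductively that $x_{n-1}<x_n\le x_{n-1}+\delta_n$.

We have $P_{m+1}(x_m)=0$. For $n>m+1$, the extra term in the normalization gives $\Lambda_n>\Lambda_{n-1}$, which lowers all the earlier weights. Hence

$$
P_n(x_{n-1})\le P_{n-1}(x_{n-1})=\omega_m-\omega_{n-1}<\omega_m-\omega_n.
$$

On the other hand, $P_n(x_{n-1}+\delta_n)\ge\kappa\sin\delta_n\ge\omega_m-\omega_n$. Since $P_n'>0$ between these two points, (16) has a solution there.

(c) Take any order. For the first follower, $x_{m+1}=\arcsin[(\omega_m-\omega_{m+1})/\kappa]$. For $n>m+1$, the bound $K^0_{n,n-1}\le\hat K$ gives $\Lambda_ne^{-x_{n-1}/\tau_p}\ge\alpha/\hat K-1>0$. If the preceding gap has a positive limit as $\tau_p\to0$, then $K^0_{nl}\to0$ for all $l<n-1$. By induction, (16) is solvable for small $\tau_p$, with

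$$
x_n-x_{n-1}\to\arcsin\frac{\omega_m-\omega_n}{\kappa}\in(0,\delta_n].
$$

Thus every order is admissible with $\Delta<\pi/2$. ∎

For small $\tau_d$ the range (22) is nonempty whenever $\rho<1/(m-1)$. Every rank $2\le m\le N-1$ therefore occurs for an open set of frequencies and parameters. For equally spaced frequencies $\rho=(m-1)/(N-m)$. In that case, with $\hat K$ large and then $\tau_d$ small, lowering $\alpha$ selects in turn every rank with $m^2-m+1<N$.

As $\rho\to0$ and $\gamma_*\to1$, the gaps between the ranges (22) close, and the selection rule becomes

$$
m=1+\Big\lceil\frac{2\hat K}{\alpha}\Big\rceil. \tag{24}
$$

This is the smallest $m$ for which $\binom m2$ pairs, each carrying weight $\alpha$, can hold the total weight $m\hat K$ of the cluster.

### C. Comparison with Earlier Simulations

Most simulations in [8] use $\psi=0$. We compare them with our limit $\psi\to0$ and have not repeated them.

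If $2h<1$, then $W_2>\omega_2$, and (8) reduces to

$$
\omega=\max\{\omega_1-D,\ \omega_2\}+O(\psi). \tag{25}
$$

This applies whenever $\hat K\le\alpha/2$. The second-fastest oscillator is then selected as soon as $D\ge\omega_1-\omega_2$, whatever the firing order. This agrees with the 233 different near-synchronized states of equal frequency found in [8] for $\hat K=60$ and $\alpha=500$.

For $N=3$ and $m=2$, (16) gives $D=\omega_2-\omega_3$. The plateau then requires $\omega_2>(\omega_1+\omega_3)/2$, which is the threshold $\omega_2=1.5$ of [8].

Finally, consider their example with twenty frequencies equally spaced in $[1,2]$, $\alpha=100$ and $\tau_d=0.3$. For $\hat K\le\alpha$, Theorem 1 applies to all spreads below $\pi$. The crossover from rank two to rank three is given by $\omega_3<W_2<\omega_2$, that is,

$$
\frac{50}{\gamma}+\frac{10}{19\sin\Delta}<\hat K<\frac{50}{\gamma}+\frac{30}{19\sin\Delta}. \tag{26}
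$$

For $\Delta=\pi/2$ the end points are about $50.8$ and $51.8$. For all $0.8\le\Delta\le2.7$ they lie between $50.5$ and $57.5$. The simulations show rank two at $\hat K=45.5$, rank three at $\hat K=59.4$, and a crossover near $50$. Equation (26) identifies the last number as essentially $\alpha/2$.

## V. Conclusion

For a sharp STDP rule, conservation of the incoming weight can make a near-synchronized network select an order statistic of its natural frequencies. The rank is controlled by the ratio of the total weight to the weight that a pair of oscillators can share. The second- and third-fastest pacemakers of [8] correspond to the first two steps of a staircase that becomes arbitrarily long in large networks with suitable parameters.

Inside a plateau the frequency is insensitive, to leading order in $\psi$, to small changes of the coupling and of every natural frequency but one. Unlike the root of a feedforward network [5, 6], this pacemaker keeps its full input and is the last member of the leading cluster to fire.

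Several questions remain. In the crossovers, and on the parts of the plateaus not covered by Theorem 2, we have determined the frequency that a stable state must have under the hypotheses of Theorem 1, but we have not proved that one exists. Our estimates are not uniform in $N$. The stability result is local and says nothing about the competition with the coexisting splay states of [8].

## References

[1] Y. Kuramoto, *Chemical Oscillations, Waves, and Turbulence* (Springer, 1984).

[2] R. Berner, T. Gross, C. Kuehn, J. Kurths, and S. Yanchuk, Phys. Rep. **1031**, 1 (2023).

[3] G.-Q. Bi and M.-M. Poo, J. Neurosci. **18**, 10464 (1998).

[4] Y. L. Maistrenko, B. Lysyansky, C. Hauptmann, O. Burylko, and P. A. Tass, Phys. Rev. E **75**, 066207 (2007).

[5] N. Masuda and H. Kori, J. Comput. Neurosci. **22**, 327 (2007).

[6] Y. K. Takahashi, H. Kori, and N. Masuda, Phys. Rev. E **79**, 051904 (2009); arXiv:0809.1127.

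[7] S. Royer and D. Paré, Nature **422**, 518 (2003).

[8] C. B. Picallo and H. Riecke, Phys. Rev. E **83**, 036206 (2011); arXiv:1008.0333.

[9] A. Gushchin, E. Mallada, and A. Tang, arXiv:1602.07012.

[10] J. C. Bronski, Y. He, X. Li, Y. Liu, D. R. Sponseller, and S. Wolbert, Chaos **27**, 053110 (2017).

[11] I. Bačić, P. C. Böttcher, M. Hunkemöller, C. Hartmann, D. Gross, A. Benigni, and D. Witthaut, arXiv:2611.06466.

[12] J. G. Lee, S. Trenn, and H. Shim, arXiv:2012.14580.

[13] H. G. Landau, Bull. Math. Biophys. **15**, 143 (1953).

[14] J. W. Moon, Pacific J. Math. **13**, 1343 (1963).

[15] J. F. C. Kingman, J. Appl. Probab. **15**, 1 (1978).

[16] N. Kastendiek, J. Niehues, R. Delabays, T. Gross, and F. Hellmann, Chaos **35**, 053142 (2025).

## Appendix: Linear Stability of the Plateau States

We complete the proof of Theorem 2. The linearization is singular, since the plasticity function has slope of order $1/\psi$ inside the cluster. We eliminate the weights and the followers, and then show that the singular term has a stabilizing sign. Treating phases and weights as a feedback loop is in the spirit of [16], but the argument uses no result from that work.

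Here $\Delta,\gamma,h$ denote the limiting values of Section IV A. Positive constants $c,C$, and those in the error terms, may depend on $\tau$ and the other fixed parameters. They do not depend on $\psi$ or on the eigenvalue.

### 1. The decay rates

For $i<m$ we have $r_{iN}=0$ by construction. Every other $r_{ij}$ has a positive limit as $\psi\to0$. For present links this follows from $r_{ij}=\alpha a_{ij}/K_{ij}$. For absent links into $i<m$, the limit is $e^{-x_j/\tau_d}-e^{-\Delta/\tau_d}>0$.

For absent links into $i\ge m$, the limit of $d_{ij}$ is at least $1-\gamma$. It therefore suffices to show that $\lambda_i>\gamma-1$ in the limit. For the pacemaker, $\lambda_m\to\gamma s_m/h-1$ and $s_m>h$. For a follower, $\lambda_i\le\gamma-1$ would give each of the $m$ links from the cluster a weight of at least $\hat K/h$, as in (12). This is impossible because $h<s_m<m$.

### 2. A positive quadratic form

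For $\eta\in\mathbb C^m$ with $\sum_i\eta_i=0$, define

$$
Q(\eta)=\operatorname{Re}\sum_{i\le m}\eta_i^*\Big[\sum_{j\le m}K^0_{ij}(\eta_i-\eta_j)+K^0_{iN}\cos\Delta\,(\eta_i-\eta_m)\Big]. \tag{A1}
$$

We claim that $Q(\eta)\ge c\|\eta\|^2$. For $m=2$,

$$
Q=2|\eta_1|^2\big(K^0_{12}+K^0_{21}+K^0_{1N}\cos\Delta\big),
$$

and the claim follows from $K^0_{21}=\hat K>K^0_{1N}$.

Let $m\ge3$ and $e_1\le\frac12$. The relations $w^0_{ij}+w^0_{ji}=1$ and $\sum_i\eta_i=0$ imply

$$
\operatorname{Re}\sum_{i\ne j}w^0_{ij}\eta_i^*(\eta_i-\eta_j)=\sum_i\big(s_i+\tfrac12\big)|\eta_i|^2.
$$

Using $K^0_{mj}=(\hat K/h)(1-q/s_m)w^0_{mj}$ and $w^0_{mj}=\frac12+(q+e_j)/m$, we obtain

$$
\frac h{\hat K}Q=\sum_{j\le m}A_j|\eta_j|^2+G\operatorname{Re}\Big(\eta_m^*\sum_{j<m}e_j\eta_j\Big),
$$

where

$$
A_j=h+\tfrac12-e_j(1-\cos\Delta)\quad(j<m),
$$

$$
A_m=h+\tfrac12-\frac q{h+q}\Big(\frac12+\frac qm\Big),\qquad
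G=\frac q{m(h+q)}-\cos\Delta.
$$

By (18), $h>(m-2)/2$ and $0<q<m/2$. Thus $q/(h+q)<\frac34$, which gives $|G|\le\frac54$ and $A_m>h-\frac14$. After completing squares, it is enough to verify

$$
A_j>0\quad(j<m),\qquad A_m>\frac{25}{64}\sum_{j<m}\frac{e_j^2}{A_j}. \tag{A2}
$$

For $m\ge4$ we have $A_j>(m-3)/2$ and $A_m>\frac34$. The right-hand side of (A2) is at most $\frac{25}{64}\cdot\frac{m-1}{2(m-3)}\le\frac{75}{128}<\frac34$.

For $m=3$, (18) gives $h>\frac12+(E+e_1)/3$, and $e_1\le E\le2e_1\le1$. Hence $A_j>1-\frac43e_1\ge\frac13$ and $A_m>\frac14+\frac E2$. Since $\sum_je_j^2\le E/2$, the right-hand side of (A2) is at most $\frac{75}{128}E<\frac14+\frac E2$. This proves the claim.

### 3. The eigenvalue problem

For small $\psi$, no phase difference of the state equals $\pm\psi$ or $\pi$. The vector field is therefore smooth near it. Suppose that the linearization has an eigenvalue $\mu$ with $\operatorname{Re}\mu\ge0$.

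Let $v_i$ and $k_{ij}$ be the components of the eigenvector along $\theta_i-\theta_m$ and $K_{ij}$. Let $\Omega$ and $\ell_i$ be the induced perturbations of $\dot\theta_m$ and $\lambda_i$. With $\nu=\tau\mu$,

$$
\mu v_i+\Omega=-\frac1N\sum_j\big[K_{ij}\cos\phi_{ij}\,(v_i-v_j)+k_{ij}\sin\phi_{ij}\big], \tag{A3}
$$

$$
(\nu+r_{ij})k_{ij}=b_{ij}(v_i-v_j)-K_{ij}\ell_i,\qquad\sum_jk_{ij}=0. \tag{A4}
$$

Here $b_{ij}=\partial f_{ij}/\partial\phi_{ij}$. Inside the cluster $b_{ij}=-\alpha/2\psi+O(1)$, and elsewhere $b_{ij}=O(1)$. On an absent link $b_{ij}=K_{ij}=0$ and $r_{ij}>0$, so $k_{ij}=0$.

Put

$$
z=\frac1{1+|\mu|},\qquad \eta_i=v_i-\frac1m\sum_{j\le m}v_j\quad(i\le m).
$$

Since $v_m=0$, we have $v_i=\eta_i-\eta_m$ in the cluster.

*The pacemaker and the followers.* For $i\ge m$, summation over the present links gives

$$
\Big|\sum_j\frac{K_{ij}}{\nu+r_{ij}}\Big|\ge cz.
$$

For bounded $\nu$ this follows from the real part, and for large $\nu$ the sum is $\hat K/\nu+O(|\nu|^{-2})$. Consequently, if $(\nu+r_{ij})k_{ij}=p_j-K_{ij}\ell$ and $\sum_jk_{ij}=0$, then $|\ell|\le C\max_l|p_l|$ and

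$$
|k_{ij}|\le Cz\max_l|p_l|. \tag{A5}
$$

For $i=m$ this gives $k_{mj}=O(z\|\eta\|/\psi)$. Since $\sin\phi_{mj}=O(\psi)$, (A3) yields $\Omega=O(\|\eta\|)$.

For a follower $n$ and $l<n$, stationarity implies

$$
b_{nl}=\frac{(\alpha-K_{nl})a_{nl}}{\tau_p}=\frac{\lambda_nK_{nl}}{\tau_p}.
$$

The term $b_{nl}v_n$ in (A4) can therefore be absorbed into $\ell_n$, and (A5) applies with $p_l=-b_{nl}v_l$. Equation (A3) becomes

$$
\big(\mu+P_n'(x_n)+O(\psi)\big)v_n=-\Omega+O\big(\max_{l<n}|v_l|\big).
$$

By (16) and induction on $n$,

$$
v_n=O(z\|\eta\|),\qquad k_{nl}=O(\|\eta\|)\qquad(n>m). \tag{A6}
$$

*The braked oscillators.* Let $i<m$. Since $r_{iN}=0$ and $K^0_{iN}>0$, the equation for the link from $N$ gives $\ell_i=-\nu k_{iN}/K_{iN}+O(\|\eta\|)$. For $j\le m$ it follows that

$$
(\nu+r_{ij})k_{ij}=-\frac{\alpha}{2\psi}(\eta_i-\eta_j)+\frac{K_{ij}}{K_{iN}}\nu k_{iN}+O(\|\eta\|). \tag{A7}
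$$

Here $r_{ij}=\gamma+O(\psi)$. Multiply by $(\nu+\gamma)/(\nu+r_{ij})=1+O(\psi z)$, sum over $j\le m$, and use $\sum_{j\le m}k_{ij}=-k_{iN}$. The result is

$$
\Big(\gamma+\frac{\nu\hat K}{K_{iN}}+O(\psi)\Big)k_{iN}=\frac{\alpha m}{2\psi}\eta_i+O(\|\eta\|).
$$

Together with (A7), this gives

$$
k_{iN}=\frac{\alpha m}{2\psi}\,\frac{\eta_i}{\gamma+\nu\hat K/K_{iN}}+O(z\|\eta\|),\qquad
k_{ij}=O(z\|\eta\|/\psi)\quad(j\le m). \tag{A8}
$$

These estimates show that $\eta=0$ would make the entire eigenvector vanish. We may therefore normalize $\|\eta\|=1$.

*The contradiction.* Multiply (A3) by $N\eta_i^*$, sum over $i\le m$, and take the real part. The term containing $\Omega$ drops out because $\sum_i\eta_i=0$. Within the cluster $k_{ij}\sin\phi_{ij}=O(z)$, and $v_N=O(z)$ by (A6). Using (A1) and (A8), we find

$$
N\operatorname{Re}\mu+Q(\eta)+\frac{\alpha m}{2\psi}\sum_{i<m}|\eta_i|^2\sin\phi_{iN}\,
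\operatorname{Re}\frac1{\gamma+\nu\hat K/K_{iN}}=O(z+\psi).
$$

Now $\sin\phi_{iN}\to\sin\Delta>0$, each real part in the sum is at least $cz^2$, and $\sum_{i<m}|\eta_i|^2\ge1/m$. With the positivity of $Q$, this implies

$$
c+\frac{cz^2}{\psi}\le C(z+\psi).
$$

Since $Cz\le cz^2/\psi+C^2\psi/4c$, we obtain $c\le(C+C^2/4c)\psi$, which is false for small $\psi$. All eigenvalues therefore have negative real part, and the state is exponentially stable. ∎
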